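# One Memoryless Policy for Real-Time Estimation Is Optimal up to a Constant Factor on Every Static Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far transferability can go in the model of Chen, NaderiAlizadeh, Ribeiro and Saeedi Bidokhti. Each node tracks the Gaussian random walks of all other nodes by holding the freshest uncoded samples it has received over a multi-hop collision network. We construct one randomized policy that is near-optimal on every static connected graph of every size. Its time-average error is within an absolute constant factor of that of the best centralized, signal-aware policy designed for the same graph and estimator. The policy is shared by all nodes, permutation-equivariant and memoryless: a node sees only the current ages of its cached samples and which sources are its neighbors. We show that (i) a weighted form of graph toughness determines the optimal error up to constants; (ii) one spanning tree attains this order; and (iii) the sampling times can encode that tree. The guarantee assumes the model's all-zero initial ages and holds from a polynomial horizon onward. The constants are large, and the policy is not a graph neural network.

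**Index Terms:** Remote estimation, age of information, transferability, anonymous networks, toughness.

## I. Introduction

In a team of sensors or robots, each member often needs the current state of every other member. Samples must be relayed over links that collide, and the relaying rule is usually chosen before the network is known. One would like a rule that works well wherever it is deployed.

Chen et al. [1], [2] pursue this goal with a recurrent graph neural network shared by all nodes. They bound how its outputs and action distributions vary among graphs sampled from one graphon, and they find experimentally that recurrence helps. Their transferability theorems do not bound the estimation error. A guarantee on the error over all graphs faces three obstacles:

1. *The benchmark:* one must know the optimal error on an arbitrary graph.
2. *Dissimilar graphs:* a path, a star and a clique need different schedules.
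3. *Anonymous nodes without memory:* a shared equivariant policy without recurrence has no node names, routing table or clock.

On the first obstacle, Farazi et al. [3] bound the all-to-all age of information (AoI) when one node broadcasts per slot. Tripathi et al. [4] compute the age of stationary randomized policies. Kaswan and Ulukus [5] obtain linear age on complete graphs using network coding. The closest work is that of Dinitz et al. [6]. In a similar model, they show that all-to-all throughput is governed by the least maximum degree of a spanning tree, a quantity tied to toughness [7], [8]. That quantity does not determine the average error, because a few poorly connected nodes should be served more slowly than the rest.

On the second obstacle, graphon transferability [9] compares graphs with a common limit. Recent work studies size transfer for wireless policies [10] and for task values on bounded-degree graphs [11]. We know of no earlier shared memoryless policy with a constant-factor guarantee on all connected graphs.

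On the third obstacle, the distributed methods of [6], [12] store and exchange control information. We use the model's caches instead. Using the environment as the memory of a reactive agent is an old idea [13], as is sending information through timing [14], [15]. The difficulty here is that the memory consists of the ages being minimized, and a node cannot read the timestamps of its own past samples.

We make three contributions.

1. **The optimal error on every static connected graph.** We define a convex program with value $\Psi(G)$ and show that the optimal error is $\Theta(\sigma^2\Psi(G))$. The lower bound covers centralized, non-oblivious policies that use the estimator of [1] (Theorem 1).
2. **One tree suffices.** A single spanning tree, with edges served at different rates, attains this order (Theorem 2).
3. **Transfer without similarity or recurrence.** One shared, equivariant, memoryless policy attains this order on all these graphs (Theorem 3).

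The graph is fixed during a run, and the ages start at zero. The result therefore covers polynomially long episodes with an arbitrary new graph in each, but not topology changes within an episode. We do not restrict the computation a node performs in a slot.

## II. System Model

We use the model of [1] on a fixed connected undirected graph $G=(V,\mathcal E)$ with $M\ge2$ nodes. Node $j$ observes
$$\zeta^{(j)}_{k+1}=\zeta^{(j)}_k+\Lambda^{(j)}_k,\qquad \zeta^{(j)}_0=0,$$
where the increments are independent $\mathcal N(0,\sigma^2)$ variables.

A packet carries one sample, and its *stamp* is the slot in which that sample was taken. Each node caches one packet per source. Its own packet is always the current sample, and initially all stamps are zero.

In each slot, a node stays silent or sends one cached packet to one neighbor. A transmission fails if another node sends to the same receiver, or if the receiver simultaneously sends to the sender. Otherwise the packet arrives one slot later and replaces the cached packet if it is strictly fresher.

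The estimate $\hat\zeta^{(i)}_{j,k}$ is the sample of $j$ cached at $i$. Its age $h^{(i)}_{j,k}$ is $k$ minus its stamp.

### A. Objectives and Policies

The error of a policy $\pi$ over $K$ slots is
$$L_K^\pi=\frac1{M^2K}\sum_{k=1}^K\sum_{i,j}\big(\hat\zeta^{(i)}_{j,k}-\zeta^{(j)}_k\big)^2 .$$
The objective in [1] is the limit of $\mathbb E L_K^\pi$. Our benchmark is the class $\Pi(G)$ of all causal policies. Their actions in slot $k$ may depend on $G$, on all processes up to time $k$, and on independent randomness.

**Definition 1.** The *view* of node $i$ in slot $k$ is the matrix with rows
$$\big(h^{(i)}_{j,k},\ \mathbf 1\{ij\in\mathcal E\}\big),\qquad j\in V.$$
A *reactive policy* is one map from views of all sizes to distributions over actions, equivariant under permutations of the rows. Every node applies it in every slot, with fresh private randomness.

The view contains two of the four oblivious features used in [1]. A node finds $M$ by counting rows. For $k\ge1$, its own row is the only one with age zero.

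### B. Estimation Error and AoI

Reactive policies are oblivious, so [1, Lemma 1] gives
$$\mathbb E\big(\hat\zeta^{(i)}_{j,k}-\zeta^{(j)}_k\big)^2=\sigma^2\,\mathbb E h^{(i)}_{j,k}.\tag{1}$$
For general policies, we use a version of the sampling bound of [16], [17] that allows stale deliveries.

**Lemma 1.** Let $\pi\in\Pi(G)$ and $i\ne j$. Let $n_{ij}$ be the expected number of times $i$ replaces its packet of $j$ in the first $K$ slots. Then
$$\frac1K\sum_{k=1}^K\mathbb E\big(\hat\zeta^{(i)}_{j,k}-\zeta^{(j)}_k\big)^2\ge\frac{\sigma^2K}{6(n_{ij}+1)}.$$

*Proof.* Scale to $\sigma=1$. For $b>0$, put $\phi(z)=(b-z^2)_+^2/6$. This function has a Lipschitz derivative, takes values in $[0,b^2/6]$, and satisfies $\phi''(z)/2\le z^2-b/3$ almost everywhere.

Let $e_k=\zeta^{(j)}_k-\hat\zeta^{(i)}_{j,k}$. Then $e_{k+1}=e_k'+\Lambda_k^{(j)}$, where $e_k'$ is independent of $\Lambda_k^{(j)}$ and equals $e_k$ unless the packet is replaced. Interpolating the increment by a Brownian motion and applying Itô's formula gives
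$$\mathbb E\phi(e_{k+1})-\mathbb E\phi(e_k')\le\mathbb E e_{k+1}^2-b/3.$$
Summing over $k$ yields $\sum_{k=1}^K\mathbb E e_k^2\ge Kb/3-(n_{ij}+1)b^2/6$. Take $b=K/(n_{ij}+1)$. ∎

## III. Preliminaries

### A. Admissible Rates

For $r\in(0,1]^V$ and nonempty $X\subseteq V$, write $r(X)=\max_{i\in X}r_i$.

**Definition 2.** The vector $r$ is *admissible* for $G$ if
$$\sum_{X\text{ component of }G-U}r(X)\le |U|+1\qquad\text{for every }U\subseteq V.$$
Let $\Psi(G)$ be the minimum of $\sum_i1/r_i$ over admissible $r$.

The condition reflects that $U$ sends at most $|U|$ packets per slot, while each component needs a stream as fast as its fastest member. Since $r\equiv1/M$ is admissible, $M\le\Psi(G)\le M^2$.

### B. Trees with Periods

Let $N$ be the power of two in $[M,2M)$.

**Definition 3.** A *plan* is a rooted spanning tree with a period $p_e\in\{1,2,4,\dots,4N\}$ on each edge. The periods must be nondecreasing away from the root and satisfy $\sum_{e\ni u}1/p_e\le1$ at every node $u$. The *cost* of the plan is $\sum_ep_e$.

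For edge weights $x$, let $x(\delta(X))$ be the weight of the cut around $X$, and let $d_u(x)=x(\delta(\{u\}))$. We use the following case of the LP rounding theorem of Lau, Naor, Salavatipour and Singh.

**Lemma 2** ([18]). Let $S\subseteq V$, and let $B_u$, $u\in V$, be nonnegative integers. Suppose $x\in[0,1]^{\mathcal E}$ gives weight at least $1$ to every cut that separates $S$, and $d_u(x)\le B_u$ for all $u$. Then some subgraph connects $S$ and has degree at most $2B_u+3$ at each $u$.

### C. Golomb Rulers

For integers $D>n_1\ge1$, define the *marks*
$$g(n)=n+Dn^2,\qquad 0\le n\le n_1.\tag{2}$$
Consecutive marks are more than $D$ apart. A positive difference $g(n)-g(n')$ determines both marks: its remainder modulo $D$ is $n-n'$, and its quotient is $n^2-n'^2$. Quadratic rulers of this kind are classical [19].

## IV. Proposed Reactive Policy

The policy $\pi^\circ$ first runs a start-up protocol that finds a good plan. It then follows a periodic timetable whose stamps encode that plan. An alarm rule limits the damage if start-up fails.

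### A. Framework

In every slot, each node $u$ draws a *proposal*. It is *active* with probability $1/M$, and it picks a uniform row $j$ and a uniform neighbor $v$. Carrying out the proposal means sending the packet of $j$ to $v$.

Call $(u,j,v)$ *isolated* if $u$ is the only active node and makes these choices. Any given triple with $uv\in\mathcal E$ is isolated with probability at least $1/(3M^3)$.

Let $M_0\ge9$ be a large absolute constant. If $M<M_0$, active nodes simply carry out their proposals. For $M\ge M_0$, set
$$P=72N,\qquad R=288N^2,\qquad A_0=672N^2.$$
Start-up has $n_1=M^{O(1)}$ steps, called *ticks*. Tick $n\ge1$ occurs in slot $g(n)$, where $D$ in (2) is the least multiple of $R$ exceeding $n_1+A_0$. Put $k_1=g(n_1)+1$ and $A=k_1+A_0$. All these numbers depend only on $M$.

A view has *date* $k'\in[1,k_1)$ if $k'-h$ is a mark for every age $h$ outside the node's own row. When those ages are all equal, we also require $k'=h$. By the ruler property, a view has at most one date.

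Nodes are silent in slot $0$. Afterwards, each node uses the first applicable rule:

1. If some age exceeds $A$, use the alarm rule.
2. If the view has a date, perform the start-up action for that slot. This action is silence unless the slot is a tick.
3. If the view decodes as in Lemma 4(a) and the timetable's action is feasible, take that action.
4. Stay silent.

### B. Timetable

There are fewer than $4^M$ isomorphism classes of rooted trees on $M$ vertices. We call them *shapes*. For each shape, fix the following data.

- A numbering $1,\dots,M$ in which $M-1$ and $M$ have degree one. These two nodes are the *clocks*.
- Periods that form a plan of least cost. Some plan exists, since $p_e\equiv4N$ is allowed.
- Residue classes $a_e\bmod p_e$ that are disjoint for edges sharing a vertex.
- A string $(s_1,\dots,s_{M-2})\in\{0,\dots,7\}^{M-2}$ whose sum is divisible by $8$. Different shapes get different strings, which is possible because $8^{M-3}\ge4^M$.

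The residue classes exist by the usual pinwheel argument [20]. Work down from the root. At each vertex, treat the parent edge first and the others in order of increasing period. Earlier periods divide the current one and occupy density less than $1$, so a free class remains.

Define the offsets
$$\rho_j=9(8j+s_j)\quad(j\le M-2),\qquad\rho_{M-1}=3,\qquad\rho_M=6.$$
They are distinct multiples of $3$ below $P$. The timetable has two parts.

*Sampling.* In slot $Pf+\rho_j$, node $j\le M-2$ sends its own packet over the incident tree edge $e$ with $f\equiv a_e\pmod{p_e}$, if there is one. A clock $j$ sends its own packet over its tree edge in the slots congruent to $\rho_j$ modulo $R$.

*Relaying.* Let $e$ be a tree edge whose lower end has depth $d$. For each $t\equiv a_e\pmod{p_e}$, put $b=\lfloor t/p_e\rfloor$. In slot $3t+1$, the edge carries upward the packet of source $j\equiv b+d\pmod N$. In slot $3t+2$, it carries downward the packet of source $j\equiv b-d\pmod N$. A transmission is skipped if there is no such source or if $j$ is the sender.

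The timetable has period $R$. It has no collisions, because a sampling slot has at most one sender and the edges used in a relaying slot form a matching.

Call a packet of $j$ *regular* if its stamp is congruent to $\rho_j$ modulo $P$, or modulo $R$ when $j$ is a clock. Every sample released by the timetable is regular.

### C. Start-Up

A node that knows the date knows all stamps in its cache. Start-up is a fixed sequence of single *private ticks* and longer *rounds*.

A round consists of $M$ segments of $3M^4Q$ ticks each, with $Q$ specified below. During a round, a node may *announce* a word $w\in\{0,\dots,Q-1\}$. An active node carries out its proposal in exactly two cases:

- The chosen packet belongs to another source and is stamped in the current round.
- The chosen packet is its own, it is announcing $w$, and the tick number is congruent to $w$ modulo $Q$.

In particular, packets stamped at private ticks are never relayed. Unless otherwise specified, $w=0$.

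*1) Election.* Symmetry is broken by random trials, as is standard [21]. There are $M$ attempts, each consisting of a private tick and three rounds.

At the private tick, each active node that holds no packet from a third round sends its own packet to its proposed neighbor. A node is a *candidate* while it holds a packet stamped at this tick. Then:

- In the first round, candidates announce.
- In the second round, a candidate announces if it holds no packet from this attempt's first round.
- In the third round, a node announces if it holds a packet from this attempt's second round.

A node that announces in a second round is the *winner* and gets the name $1$.

*2) Naming.* For $m=2,\dots,M$, stage $m$ has steps $(m,1),\dots,(m,m-1)$. Each step is a private tick followed by a round.

At the private tick of step $(m,i)$, the node named $i$ sends its own packet to a uniformly chosen unnamed neighbor, provided it has one and sees no row named $m$. In the round, the holder of this packet announces and gets the name $m$.

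A row's name is read from its stamp. It is $1$ for a second election round, $i$ for the private tick of $(m,i)$, and $m$ for the round of $(m,i)$. Other rows are unnamed.

*3) Computation.* Each remaining round is assigned to one name, and only that node announces. A stamp therefore shows both the name of its source and the word last announced.

Lemma 5 gives a procedure that reads adjacency bits in a fixed order and keeps a state of $O(M\log M)$ bits. Split this state into $\lfloor M/2\rfloor$ pieces of $\beta=O(\log M)$ bits. Store it twice, in two disjoint banks of $\lfloor M/2\rfloor$ nodes. Take $Q=2^{\beta+1}R$ and write words as
$$w=R(2\cdot\text{piece}+\text{bit})+\text{offset},\qquad0\le\text{offset}<R.$$
Unused fields are zero. The banks first announce the initial state. A read of the pair $uv$ is then simulated in three steps:

1. Node $u$ announces the bit $\mathbf 1\{uv\in\mathcal E\}$. If it stores a piece, it copies that piece from the other bank.
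2. The nodes of the first bank announce the new state, computed from the second bank and the bit of $u$. If $u$ is among them, it keeps its bit.
3. The nodes of the second bank copy the first.

The final state is a spanning subgraph $H$. A fixed rule selects a cheapest plan in $H$ and an isomorphism to its numbered shape. In a last pass, each node announces its offset $\rho_j$, copying its piece, if any, from the other bank.

### D. Alarm Rule

Put $B=A+2+3M^5$ and $\varepsilon=1/(4B)$. An active alarmed node carries out its proposal, with one exception: it sends its own packet only if an additional coin of bias $\varepsilon$ comes up heads.

None of these rules uses the order of the rows, so $\pi^\circ$ is reactive.

## V. Fundamental Analysis

### A. The Optimal Error

**Theorem 1** (lower bound). For every fixed connected $G$ with $M\ge2$, every $\pi\in\Pi(G)$ and every $K\ge M^2$,
$$\mathbb E L_K^\pi\ge\frac{\sigma^2\Psi(G)}{48}.$$

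*Proof.* See Appendix A.

**Theorem 2** (one tree suffices). Every connected $G$ with $M\ge2$ has a plan of cost at most $64\Psi(G)$, with any prescribed root.

*Proof.* See Appendix B.

Theorem 2 is a multi-rate analogue of the link between toughness and bounded-degree trees [7], [8]. Giving each rate class an equal share of every node's time would lose a logarithmic factor. The proof avoids this loss because, for any node prices, one minimum spanning tree is cheap for all classes at once.

### B. Transferability to All Connected Graphs

**Theorem 3** (one policy for all graphs). There are absolute constants $c\ge2$ and $C$ with the following property. In the model of Section II, with zero initial ages, the reactive policy $\pi^\circ$ satisfies
$$\mathbb E L_K^{\pi^\circ}\le C\sigma^2\Psi(G)\le48C\inf_{\pi\in\Pi(G)}\mathbb E L_K^\pi$$
for every $M\ge2$, every fixed connected $G$ on $M$ nodes, and every $K\ge M^c$.

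*Proof.* See Appendix C.

The comparison persists as $K\to\infty$. By (1), it also holds for average AoI against all oblivious policies. Thus retraining for the graph, node identities, recurrence, central coordination and access to the signals together improve on $\pi^\circ$ by at most a constant factor.

The theorem concerns what a reactive policy can achieve. It does not contradict the observation in [1] that recurrence helps training. The policy uses exact integer ages, and we do not claim that the architecture of [1] represents it.

## VI. Examples and Baselines

### A. Examples

1. If $G$ has maximum degree $\Delta$, then $r\equiv1/\Delta$ is admissible. Hence $\pi^\circ$ has error $\Theta(\sigma^2M)$ on connected graphs of bounded degree.
2. For $K_{a,M-a}$ with $1\le a\le M/2$, we have $\Psi=\Theta(M^2/a)$. Use $r\equiv a/M$ for the upper bound, and take $U$ to be the smaller side for the lower bound.
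3. For a clique with $d\ge1$ pendant vertices attached to one node, $\Psi=\Theta(M+d^2)$. Use rate $1$ on the clique and $1/d$ on the pendant vertices. For the lower bound, take $U$ to be the attachment node.

When $d=o(M)$, the graphs in the third example all have the same graphon limit, yet their optimal errors range from linear to nearly quadratic. When $d=\lfloor\sqrt M\rfloor$, every plan with equal periods costs $\Omega(M^{3/2})$, while $\Psi=\Theta(M)$.

### B. Baselines

Both randomization and the age feature are needed in Theorem 3.

**Proposition 1.** (a) On a complete graph with $M\ge3$, every deterministic reactive policy has infinite long-run error. (b) On a path with $M\ge3$, every policy whose actions are independent of the signals and i.i.d. over time has long-run error $\Omega(\sigma^2M^2)$, whereas $\Psi=M$.

*Proof.* (a) Until the first transmission, all neighbor rows are identical. Equivariance prevents a deterministic choice among them, so no node ever transmits.

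(b) Let $f_{ej}$ be the probability that edge $e$ delivers a packet of $j$ rightward in a slot. Then $\sum_jf_{ej}\le1$. For $i$ to the right of $j$, trace the packet at $i$ backward, as in [4]. The waiting times on successive edges are geometric, so the expected age tends to $\sum_e1/f_{ej}$, summed over the edges between $j$ and $i$.

Put $m=\lfloor M/3\rfloor$. Restrict to the first $m$ sources, the last $m$ receivers, and $m$ edges between these groups. Cauchy–Schwarz gives $\sum_j1/f_{ej}\ge m^2$ on each such edge. The average age is therefore at least $m^4/M^2$. Finally, $r\equiv1$ is admissible on a path. ∎

## VII. Conclusion and Future Research

With the packets and estimator of [1], the optimal error on a static connected graph is $\Theta(\sigma^2\Psi(G))$. From zero initial ages, one reactive policy attains this order on all such graphs.

Three questions remain open: whether the ratio can tend to $1$, whether a reactive policy can regain near-optimality after arbitrary topology changes, and whether a practical rule has the same guarantee.

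## Appendix A: Proof of Theorem 1

Scale to $\sigma=1$. Let $\alpha_i$ be the contribution of receiver $i$ to $\mathbb E L_K^\pi$, and put $r_i=1/(48\alpha_i)$. It suffices to show that $r$ is admissible.

Let $|X|\le M/2$ and $i\in X$. Let $n_X$ be the expected number of deliveries into $X$ from outside during the first $K$ slots. Each replacement at $i$ for a source outside $X$ installs a different sample, and that sample must have entered $X$. Hence $\sum_{j\notin X}n_{ij}\le n_X$.

Lemma 1 and Cauchy–Schwarz give
$$\alpha_i\ge\frac1{M^2}\cdot\frac{K(M/2)^2}{6(n_X+M)},\qquad\text{so}\qquad r(X)\le\frac{n_X+M}{2K}.$$
For $X=\{i\}$ we have $n_X\le K$, and thus $r_i\le1$. This also settles the case $U=\emptyset$.

For nonempty $U$, every delivery into a component of $G-U$ from outside it is sent by $U$. The components of size at most $M/2$ therefore contribute at most
$$\frac{K|U|+M^2}{2K}\le|U|.$$
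There is at most one larger component, and it contributes at most $1$. ∎

## Appendix B: Proof of Theorem 2

Fix a root $o$ and an admissible $r$. For a spanning tree $T$ and an edge $e\in T$, let $z_e^T$ be the largest rate in the subtree below $e$. Set $z_e^T=0$ off $T$.

**Lemma 3.** Let $y\in\mathbb R_{\ge0}^V$, and let $T$ be a minimum spanning tree for the edge weights $\max(y_u,y_v)$. Then
$$\sum_uy_ud_u(z^T)\le3\sum_uy_u.$$

*Proof.* Integrating over $s\ge0$, it suffices to prove $\sum_{u\in U}d_u(z^T)\le3|U|$ for each nonempty $U=\{u:y_u>s\}$. The edges of weight at most $s$ are exactly those of $G-U$. Hence $T-U$ and $G-U$ have the same components.

The sum has three kinds of terms.

- Parent edges of vertices in $U$ contribute at most $|U|$.
- Consider child edges of vertices in $U$ whose subtree meets $U$. Assign to each a vertex $w\in U$ of least depth in that subtree. The upper end of the edge is the nearest proper ancestor of $w$ in $U$, so the assignment is injective. It misses a vertex of least depth in $U$. These edges contribute at most $|U|-1$.
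- The subtree below any other child edge of a vertex in $U$ is a component of $G-U$. By admissibility, these edges contribute at most $|U|+1$. ∎

Now take an optimal $r$ and round its entries down to powers of two, as in [22]. It remains admissible, and $\sum_i1/r_i\le2\Psi(G)$. By Lemma 3 and the minimax theorem, there is a random spanning tree $T$ with $\mathbb E d_u(z^T)\le3$ for every $u$.

For $t=0,1,\dots$, put
$$S_t=\{o\}\cup\{i:r_i\ge2^{-t}\},\qquad x_e^t=\Pr(z_e^T\ge2^{-t}).$$
In every $T$, the edges with $z_e^T\ge2^{-t}$ connect $S_t$. So Lemma 2 applies to $x^t$ with $B_u=\lceil d_u(x^t)\rceil$. It gives a subgraph $H_t$ that connects $S_t$ and has degrees at most $2d_u(x^t)+5$. Moreover,
$$\sum_t2^{-t}d_u(x^t)\le2\,\mathbb E d_u(z^T)\le6.$$

Grow a tree from $o$, taking $t=0,1,\dots$ in turn. While some edge of $H_t$ has exactly one end in the tree, add it with period $32\cdot2^t$. After stage $t$, the tree contains $S_t$. The final tree is therefore spanning, its periods are nondecreasing away from $o$, and its cost is at most $32\sum_i1/r_i\le64\Psi(G)$.

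At every node,
$$\sum_{e\ni u}\frac1{p_e}\le\frac1{32}\sum_t2^{-t}\big(2d_u(x^t)+5\big)\le\frac{22}{32}.$$
Finally, cap the periods at $4N$. This preserves monotonicity, does not increase the cost, and adds at most $1/4$ to the last sum. ∎

## Appendix C: Proof of Theorem 3

Assume $M\ge M_0$, and write $\Psi=\Psi(G)$. We first prove four lemmas.

**Lemma 4** (timetable).

(a) If all packets of other sources in a node's cache are regular, its view determines the shape, the number of every row, and $k\bmod R$.

(b) Let $p_i$ be the period of the parent edge of $i$, with $p_i=0$ at the root. Put
$$\Delta_{ij}=96N\max(p_i,p_j)+R\,\mathbf 1\{j\text{ is a clock}\}\le A_0.$$
If the timetable is followed in the $\Delta_{ij}$ slots before $k$, then $h^{(i)}_{j,k}\le\Delta_{ij}$. Furthermore,
$$\frac1{M^2}\sum_{i,j}\Delta_{ij}\le384\sum_ep_e+2304M.$$

*Proof.* (a) All visible stamps except those of the clocks are divisible by $9$. The majority value of the ages modulo $9$ is therefore $k\bmod9$. Rows with $k-h\equiv3$ or $6\pmod9$, other than the node's own row, are the clocks. At least one is visible, and it gives $k\equiv h+\rho_j\pmod R$.

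Every other visible row now gives $(k-h)\bmod P=9(8j+s_j)$, and hence $j$ and $s_j$. The node's own number is the missing one. If its symbol is missing, the condition $\sum s_j\equiv0\pmod8$ recovers it. The string determines the shape.

(b) Let $i\ne j$ and $\bar p=\max(p_i,p_j)$. Every edge on the tree path from $j$ to $i$ has period at most $\bar p$. Starting in any slot, a new sample crosses the first edge within $P\bar p=72N\bar p$ slots, or within $R$ slots if $j$ is a clock.

Split the rest of the path into maximal runs with one direction and one period. By monotonicity, each period occurs in at most two runs.

For a run of period $p$, group the slots into blocks of length $3p$. Its first edge carries source $j$ once every $N$ blocks. The depth shifts in the relaying rule make each later edge carry $j$ in the next block. The run has at most $N$ edges, so it takes at most $6Np$ slots, including the initial wait. Summing over powers of two, all runs together take at most $24N\bar p$ slots.

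This proves the age bound. The average follows from $\max(p_i,p_j)\le p_i+p_j$ and $N<2M$. ∎

**Lemma 5** (sparse subgraph). There is a deterministic procedure that makes $M^{O(1)}$ reads of adjacency bits, in an order depending only on $M$. It keeps $O(M\log M)$ bits between reads. It ends with a connected spanning subgraph $H$ satisfying $\Psi(H)\le37\Psi$.

*Proof.* We combine the Frank–Wolfe method [23] with Jain's uncrossing argument [24]. Fix a root $o$ and put $q=\lceil\ln M\rceil$. For capacities $x\ge0$, let $\lambda_i(x)$ be the minimum cut between $i$ and $o$. Define
$$f(x)=\sum_{i\ne o}\frac1{\lambda_i(x)},\qquad F(x)=f(x)+\|d(x)\|_q.$$
Each $\lambda_i$ is concave, so $f$ is convex.

On any connected spanning subgraph, $F$ has a minimizer. Rescaling shows that $f(x)=\|d(x)\|_q$ at a minimizer. Since $\lambda_i(x)\le\|d(x)\|_q$, this common value is at least $1$.

*Step 1: some minimizer uses at most $3M$ edges.* Given a minimizer $x$, put $\lambda(S)=\max_{i\in S}\lambda_i(x)$. Take an extreme point $x'$ of the polytope
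$$x'\ge0,\qquad d(x')\le d(x),\qquad x'(\delta(S))\ge\lambda(S)\quad(\emptyset\ne S\subseteq V\setminus\{o\})$$
on the same subgraph. It is also a minimizer. Let $\chi_S$ be the incidence vector of $\delta(S)$ on the support of $x'$.

Say that two sets *overlap* if they meet and neither contains the other. Let $S,S'$ be tight and overlapping. If $\lambda(S)$ or $\lambda(S')$ is attained in $S\cap S'$, put $(X,Y)=(S\cap S',S\cup S')$. Otherwise put $(X,Y)=(S\setminus S',S'\setminus S)$. In both cases,
$$\lambda(X)+\lambda(Y)\ge\lambda(S)+\lambda(S'),\qquad\chi_X+\chi_Y\le\chi_S+\chi_{S'}.$$
Thus $X$ and $Y$ are tight. Since $x'$ is positive on its support, the vector inequality is an equality.

Take a maximal laminar family of tight sets. Suppose some tight $\chi_S$ lies outside its span, and choose $S$ to overlap as few members as possible. By maximality, $S$ overlaps some member $S'$. Then $\chi_X$ or $\chi_Y$ also lies outside the span. But $X$ and $Y$ overlap only members that $S$ overlaps, and neither overlaps $S'$. This is a contradiction.

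The tight cuts therefore have rank at most $2M$. With the $M$ degree constraints, this bounds the support of $x'$ by $3M$.

*Step 2: the procedure.* One pass over all vertex pairs finds a minimum spanning tree: keep a forest, and discard a heaviest edge whenever a cycle forms.

Start with any spanning tree $H$ and repeat the following $4M^6$ times, making all choices by fixed rules.

1. Let $x$ minimize $F$ on $H$, and let $y$ be the gradient of $\|\cdot\|_q$ at $d(x)$.
2. Find a minimum spanning tree $T$ of $G$ for the weights $\max(y_u,y_v)$.
3. Replace $H$ by the support of a minimizer on $H\cup T$ with at most $3M$ edges.

The vectors $x$ and $y$ are functions of $H$ and need not be stored. At most $4M$ edges are kept between reads.

*Step 3: progress.* We have $y\ge0$ and $\|y\|_{q/(q-1)}=1$, so $\|y\|_1\le M^{1/q}\le3$. Form $z^T$ from optimal admissible rates for $G$, and put $z=\sqrt\Psi\,z^T$. By construction and Lemma 3,
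$$f(z)\le\sqrt\Psi,\qquad\langle y,d(z)\rangle\le9\sqrt\Psi,\qquad\|d(z)\|_q\le2M^2.$$

By Hölder's inequality, the second derivative of $\|\cdot\|_q$ at $w$ in direction $v$ is at most $q\|v\|_q^2/\|w\|_q$. Take $\theta=1/(4M^5)$ and expand from $(1-\theta)d(x)$ in the nonnegative direction $d(z)$. The norm stays at least $1/2$, so
$$F((1-\theta)x+\theta z)\le(1-\theta)F(x)+10\theta\sqrt\Psi+4\theta^2M^5\le(1-\theta)F(x)+11\theta\sqrt\Psi.$$
Unit capacities on the initial tree give $F\le3M$. The final minimizer therefore has $F(x)\le12\sqrt\Psi$, and so $f(x)=\|d(x)\|_q\le6\sqrt\Psi$.

Put $r_o'=1$ and $r_i'=\lambda_i(x)/\|d(x)\|_q\le1$ for $i\ne o$. Each component $X$ of $H-U$ that avoids $o$ has $r'(X)\le x(\delta(X))/\|d(x)\|_q$. These bounds sum to at most $|U|$, so $r'$ is admissible for $H$. Hence $\Psi(H)\le1+36\Psi\le37\Psi$. ∎

Call the proposals drawn before slot $k_1$ *good* if the following three conditions hold.

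1. In every segment, every triple $(u,j,v)$ with $uv\in\mathcal E$ is isolated at a tick of each residue modulo $Q$.
2. At the private tick of some election attempt, exactly one node is active.
3. At no tick are $M-1$ or more nodes active.

A union bound shows that the proposals are bad with probability at most
$$M^{O(1)}\big(e^{-M}+(2/3)^M+M^{2-M}\big)=e^{-\Omega(M)}.\tag{3}$$

**Lemma 6** (start-up). If the proposals are good, then in slot $k_1$ all cached packets of other sources are regular for one spanning tree of $G$. Its plan costs at most $2368\Psi$.

*Proof.* *Dates.* We show by induction that every node has the correct date in slots $1,\dots,k_1-1$. No age exceeds $A$ in this period, and all stamps sent so far are marks. If two visible ages differ, the ruler gives the correct date. If they are all equal, their common stamp is zero. Otherwise $M-1$ nodes would have sent their own packets at one tick. Condition 3 excludes this, since at each tick either all senders are active or there is only one sender.

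*Rounds.* Suppose a node announces $w$ throughout a round. By condition 1, its packets advance at least one edge per segment along each shortest path. At the end, every other node holds one stamped in this round, at a tick congruent to $w$.

Only packets of announcing nodes move during a round. In particular, the cache of a sole announcer does not change.

*Election.* Within an att, candidacy can be lost after the private tick but cannot be gained. A candidate at the start of the second round has therefore announced throughout the first.

If there are two such candidates, each holds a first-round packet of the other. Nobody then announces in the second round. If there is just one, it announces either throughout the second round or not at all. So an attempt has at most one winner. If no earlier attempt had a winner, the attempt in condition 2 has exactly one candidate, and that candidate wins.

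After a win, all other nodes hold the winner's second-round packet. They announce throughout the third round, and the winner does not. Every node then holds a third-round packet, so later attempts carry no traffic. The winner is the only node that sees no row named $1$.

*Naming.* Suppose that, at the start of stage $m$, the names $1,\dots,m-1$ are assigned and visible to all other nodes. A named node recognizes its own name as the missing one, while an unnamed node sees them all.

By connectivity, some named node has an unnamed neighbor. The first such node sends one private packet, without collision. Its recipient is the sole announcer in the next round, so it keeps that packet and announces throughout. All other nodes then see the name $m$, and no further private packet is sent in this stage. Both kinds of new stamp show the correct name of their source. This proves the induction step.

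*Computation.* Each word is a function of the date, the announcer's neighborhood and the other nodes' words. These inputs give the same word throughout its round. The two banks ensure that no node needs its own previous word. Thus the procedure of Lemma 5 is simulated exactly.

Theorem 2, applied to $H$, gives a plan of cost at most $64\cdot37\Psi=2368\Psi$. Finally, $g(n)\equiv n\pmod R$ and $R$ divides $Q$. The stamps from the last pass are therefore congruent to $\rho_j$ modulo $R$. ∎

**Lemma 7** (alarm). Conditional on any history before slot $k_1$, we have $\mathbb E h^{(i)}_{j,k}\le M^{O(1)}$ for all $i,j$, uniformly in $k$.

*Proof.* Fix $i\ne j$ and a shortest path $j=u_0,\dots,u_\ell=i$. Draw all proposals and additional coins in advance. Divide the time from $k_1$ onward into blocks of $B$ slots. Call a block *lucky* if:

- the additional coin of $i$ never comes up heads;
- in slot $A+2$ of the block, $(j,j,u_1)$ is isolated and the coin of $j$ comes up heads;
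- for $1\le s<\ell$, the triple $(u_s,j,u_{s+1})$ is isolated during the $s$th subsequent stretch of $3M^4$ slots.

Blocks are lucky independently, each with probability at least
$$\frac34\cdot\frac{\varepsilon}{3M^3}\cdot\big(1-Me^{-M}\big)\ge\frac{\varepsilon}{8M^3}.$$

After a lucky block, the age of $j$ at $i$ is at most $A+B$. This is immediate if $i$ is not alarmed in some slot of the block. Otherwise $i$ sends no packet of its own during the block. From slot $A+2$ onward, its age exceeds $A$ at every other node, so all nodes are alarmed. The listed proposals are then carried out, and they deliver a new sample of $j$ to $i$.

Ages in slot $k_1$ are at most $A$. Looking back from $k$ to the last complete lucky block gives
$$\mathbb E h^{(i)}_{j,k}\le A+2B+8BM^3/\varepsilon=M^{O(1)}.\qquad∎$$

We now prove the theorem. Suppose the proposals are good. We claim, by induction on $k\ge k_1$, that every node follows the timetable.

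By Lemma 6 and the induction hypothesis, all visible packets are regular. In particular, their stamps are distinct. Ages are at most $k\le A$ until slot $A$, and at most $A_0$ afterwards by Lemma 4(b). So the alarm rule does not apply.

The view also has no date. If two visible stamps come from start-up, their difference forces the date to equal $k$, which is outside the permitted range. Otherwise two visible stamps come from the timetable. Their ages are distinct and at most $A_0<D$, so their difference is not a difference of marks. The node therefore uses rule 3, and Lemma 4(a) completes the induction.

On the good event, the mean age in every slot $k\ge A$ is thus at most
$$384\cdot2368\Psi+2304M\le10^6\Psi.$$
By (3) and Lemma 7, the bad event contributes at most $1$ to its expectation, provided $M_0$ is large enough. The first $A$ slots contribute at most $A^2/K$ to the time average. Since $A=M^{O(1)}$, we can choose $c\ge2$ so that this is at most $1$ for $K\ge M^c$. Equation (1) now gives the first inequality of Theorem 3 for $M\ge M_0$.

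For $M<M_0$, every proposal of an active node is carried out. Tracing isolated proposals backward along a shortest path bounds each expected age by $3M^4$, which is absorbed into $C$. The second inequality is Theorem 1. ∎
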